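# Sharp PAC-Bayesian Bounds for Stochastic Linear Time-Invariant Systems with Sub-Gaussian Noise: The $H_\infty$ Gain Yields Only the Rate $N^{-1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how far PAC-Bayesian bounds for stochastic linear time-invariant (LTI) systems with sub-Gaussian noise can be improved. Let $H$, $G$ and $T$ bound the $H_\infty$ gain, the $\ell_1$ gain and the mixing coefficient of the system. For Lipschitz losses, we show that the worst-case generalization gap at confidence $1-\delta$ is, up to universal constants,

$$\min\{G\sqrt x,\ H^{4/5}T^{1/5}\sqrt x,\ Hx^{1/4}\},\qquad x=\ln(1/\delta)/N .$$

Thus the $H_\infty$ gain alone, which gives the rate $N^{-1/2}$ for Gaussian noise, gives only $N^{-1/4}$ for binary noise. The lower bound also applies to every estimator of the true error and to the excess error of every learning algorithm. Up to the square root of a logarithm, it holds for scalar outputs.

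## 1 Introduction

A PAC-Bayesian bound controls the *generalization gap*, the difference between true and empirical error, simultaneously for all posterior distributions over models. When the data form a single trajectory of a dynamical system, such a bound contains constants describing that system. The system is unknown, so these constants are prior knowledge which the user must supply. It is therefore important to know which of them are needed.

Petreczky, Al Ahab and Leth [1] prove PAC-Bayesian bounds of order $(\ln N)^r/\sqrt N$ for partially observed LTI systems with sub-Gaussian noise. Their constants are built from the $\ell_1$ norm $\sum_k\|\alpha(k)\|$ and the mixing coefficient $\sum_k k\|\alpha(k)\|$ of the Markov parameters. The usual gain in control is the $H_\infty$ norm. It can be much smaller than either quantity, and it bounds the spectral density of the data. For Gaussian noise it suffices, by Gaussian concentration. This paper asks whether it suffices for the noises allowed in [1], which include the random binary inputs used in system identification.

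**Contribution:** We show that it does not, and we find the exact trade-off between the three constants and the sample size. Our main contribution is a system with small $H_\infty$ norm whose output hides a slowly varying moving average. A Lipschitz loss can recover this average, so its empirical error converges slowly. We also prove a matching PAC-Bayesian bound, which has no logarithmic factors and does not depend on any dimension. For comparison, we show that under an $H_\infty$ bound alone the optimal rate is $\sqrt{\ln N/N}$ for convex Lipschitz losses and $1/\sqrt N$ for the quadratic loss.

**Related work:** The bounds of [1] and of its predecessor [4] build on the weak dependence techniques of [2, 3]. The later paper [5] converts generalization bounds into parameter estimation bounds. In contrast to these upper bounds, we study which system constants are necessary. The term $G\sqrt x$ of our upper bound follows from known martingale arguments [6, 7], and we do not claim it as new.

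Frequency-domain conditions are used in [8] for moderate deviations of smooth functionals of moving averages. There the noise satisfies a logarithmic Sobolev inequality, which binary noise does not. Our quadratic bound is a version of the Hanson–Wright inequality [9]. Our convex rate is the one found by Huang and Tikhomirov [10] for general convex functions of sub-Gaussian variables, and we borrow their sparse noise. What we add there is that the time average of a scalar absolute prediction error already attains this rate.

It is classical that a non-convex Euclidean Lipschitz function on $\{-1,1\}^N$ can fluctuate by $N^{1/4}$; see the introduction of [10]. That example is a function of $N$ variables. In contrast, we nearly attain this extreme behaviour with a time average of one function of one scalar linear process, and we control $G$ and $T$ at the same time. To our knowledge, this and the exponent $1/5$ are new.

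Our upper bound uses Marton's coupling [11] and a weighted Pinsker inequality in the spirit of [12]. Our construction uses Singer difference sets [13], whose flat spectrum is also exploited in thinned antenna arrays [14].

**Paper Outline:** Section 2 describes the setting, Section 3 states the results, and Section 4 discusses them. The proofs are in the appendices.

## 2 Problem formulation

### 2.1 Notation and terminology

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $z_+=\max\{z,0\}$. For a random vector $\xi$ and $p\in\{1,2\}$, let

$$\|\xi\|_{\psi_p}=\inf\{s>0:\mathbf E e^{\|\xi\|^p/s^p}\le2\}.$$

The letters $c,C$ denote positive universal constants, which may change from line to line.

Priors and posteriors are probability measures on the parameter set $\Theta$. A finite class fits the density formalism of [1] if each predictor is assigned its own interval of parameters.

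### 2.2 Problem formulation

We work in the setting of [1]. The data are $\{\mathbf y(t),\mathbf u(t)\}_{t=0}^{N-1}$, with $\mathbf y(t)\in\mathbb R^{n_y}$ and $\mathbf u(t)\in\mathbb R^{n_u}$. The input $\mathbf w$ of a predictor is either $\mathbf u$ or $(\mathbf y,\mathbf u)$.

**Assumption 2.1 (Predictors).** Each $\theta\in\Theta$ determines a stable LTI system whose matrices are continuous in $\theta$. If $\alpha_\theta$ denotes its Markov parameters, its predictions from the finite and the infinite past are

$$\hat{\mathbf y}_\theta(t\mid0)=\sum_{k=0}^{t}\alpha_\theta(k)\mathbf w(t-k),\qquad \hat{\mathbf y}_\theta(t)=\sum_{k=0}^{\infty}\alpha_\theta(k)\mathbf w(t-k).$$

The term with $k=0$ does not involve $\mathbf y(t)$.

**Assumption 2.2 (Data generator).** The data come from the stationary solution of

$$\mathbf x(t+1)=A_g\mathbf x(t)+K_g\mathbf e_g(t),\qquad \begin{bmatrix}\mathbf y(t)\\ \mathbf u(t)\end{bmatrix}=C_g\mathbf x(t)+\mathbf e_g(t).$$

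The matrices $A_g$ and $A_g-K_gC_g$ are Schur, and $\mathbf e_g$ is i.i.d. with $\|\mathbf e_g(t)\|_{\psi_2}\le\sigma$.

As in [1, Assumption 2.2], the noise is not required to be centered. The Markov parameters of the generator are $\alpha_g(0)=I$ and $\alpha_g(k)=C_gA_g^{k-1}K_g$ for $k\ge1$.

**Assumption 2.3 (Loss).** The loss $\ell$ is nonnegative and $\ell(y,y)=0$. It is either the quadratic loss $\|y-\hat y\|^2$, or it is $L_\ell$-Lipschitz:

$$|\ell(y,\hat y)-\ell(y',\hat y')|\le L_\ell(\|y-y'\|+\|\hat y-\hat y'\|).$$

The *true error* and the *empirical error* are

$$\mathcal L(\theta)=\mathbf E\,\ell(\mathbf y(t),\hat{\mathbf y}_\theta(t)),\qquad \hat{\mathcal L}_N(\theta)=\frac1N\sum_{t=0}^{N-1}\ell(\mathbf y(t),\hat{\mathbf y}_\theta(t\mid0)).$$

### 2.3 Constants used in the bounds

For a sequence of matrices $\alpha$, put $(\alpha\star\xi)(t)=\sum_{k\ge0}\alpha(k)\xi(t-k)$ and

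$$\|\alpha\|_{H_\infty}=\sup_\omega\Big\|\sum_k\alpha(k)e^{-ik\omega}\Big\|,\qquad \|\alpha\|_{\ell_1}=\sum_k\|\alpha(k)\|,\qquad \theta_\infty(\alpha)=\sum_kk\|\alpha(k)\|.$$

**Assumption 2.4 (Gains).** There are $H,S<\infty$ and $G,T\in[H,\infty]$ such that, for all $\theta\in\Theta$, we have $\theta_\infty(\alpha_\theta)\le S$ and

$$\begin{aligned}
H_e(\theta)&:=(1+\|\alpha_\theta\|_{H_\infty})\|\alpha_g\|_{H_\infty}\le H,\\
G_e(\theta)&:=(1+\|\alpha_\theta\|_{\ell_1})\|\alpha_g\|_{\ell_1}\le G,\\
G_{e,1}(\theta)&:=\theta_\infty(\alpha_\theta)\|\alpha_g\|_{\ell_1}+\theta_\infty(\alpha_g)(1+\|\alpha_\theta\|_{\ell_1})\le T .
\end{aligned}$$

Here $G_e(\theta)$ and $G_{e,1}(\theta)$ are the constants of [1], and $H_e(\theta)\le G_e(\theta)$ is the $H_\infty$ analogue of the first. The value $\infty$ means that no bound is known. The constant $S$ depends only on the predictors, and it controls the effect of starting them at time zero.

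Our results are expressed through

$$\Phi(x)=\min\{G\sqrt x,\ H^{4/5}T^{1/5}\sqrt x,\ Hx^{1/4}\}=H\sqrt x\;r(x),$$

where

$$r(x)=\min\{G/H,\ (T/H)^{1/5},\ x^{-1/4}\}.$$

For $x\le1$ we have $r(x)\ge1$. This is the factor lost in comparison with Gaussian noise.

## 3 Main result

We first state the upper bound, and then the main result, which shows that it is optimal.

**Theorem 3.1 (Upper bound).** Let Assumptions 2.1–2.4 hold and let $N\ge S^2$. Fix a prior $\pi$ and $\delta\in(0,1/2)$, and put

$$x_\rho=\frac{\mathrm{KL}(\rho\|\pi)+\ln(1/\delta)}{N}.$$

With probability at least $1-\delta$, every posterior $\rho$ with $x_\rho\le1$ satisfies

$$E_{\theta\sim\rho}|\mathcal L(\theta)-\hat{\mathcal L}_N(\theta)|\le C\,B(x_\rho),$$

where $B$ is defined as follows.

- **Lipschitz loss:** $B(x)=L_\ell\,\sigma\,\Phi(x)$.
- **Jointly convex Lipschitz loss:** $B(x)=L_\ell\,\sigma H\sqrt{x\ln(e+1/x)}$.
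- **Quadratic loss:** $B(x)=\sigma^2H^2(\sqrt x+S^2x)$.

In the next theorem, $\mathbf e_g(t)$ is a fixed unit vector multiplied by a sign $\xi(t)$, so $\sigma=1/\sqrt{\ln2}$. We write $\mathbf P_\nu$ and $\mathcal L_\nu$ for the probability and the true error when the signs are i.i.d. with mean $\nu$.

**Theorem 3.2 (Main result).** There are universal constants $c,\delta_0>0$ with the following property. Let $H\ge8$, $G,T\in[H,\infty]$, $\delta\in(0,1/8]$ and $x=\ln(1/\delta)/N\le1$. Then there exist a generator with two inputs, two static predictors $\Theta=\{1,2\}$, a $1$-Lipschitz loss and a number $\mu\in(0,\sqrt x)$ such that Assumptions 2.1–2.4 hold with $S=0$, and the following statements are true.

**(A) Generalization gap.** If $\delta\le\delta_0$, then for centered noise

$$\mathbf P_0\big(\mathcal L_0(1)-\hat{\mathcal L}_N(1)\ge c\,\Phi(x)\big)>\delta .$$

**(B) Arbitrary estimators.** For every estimator $\tilde{\mathcal L}$ computed from the data,

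$$\max_{\nu=\pm\mu}\mathbf P_\nu\big(|\tilde{\mathcal L}-\mathcal L_\nu(1)|\ge c\,\Phi(x)\big)>\delta .$$

**(C) Arbitrary learning algorithms.** For every possibly randomized algorithm with output $\theta_\star\in\Theta$,

$$\max_{\nu=\pm\mu}\mathbf P_\nu\Big(\mathcal L_\nu(\theta_\star)-\min_{\theta\in\Theta}\mathcal L_\nu(\theta)\ge c\,\Phi(x)\Big)>\delta .$$

**(D) Scalar output.** There is also such an example with $n_y=1$, for which (A)–(C) hold with $\Phi(x)$ replaced by $\Phi(x)/\sqrt{\ln(e\,r(x))}$.

Parts (A)–(C) match Theorem 3.1 up to constants. Indeed, under the uniform prior on $\{1,2\}$, every posterior has $\mathrm{KL}\le\ln2$. So the empirical error attains (B), and its minimizer attains (C).

**Intuition behind the proof:** Let $\zeta$ be the normalized moving average of about $q^2$ random signs. It has size of order one and needs about $q^2$ steps to change. The time average of $\sin\zeta$ therefore fluctuates by $q/\sqrt N$. This does not yet help, because the filter producing $\zeta$ has $H_\infty$ norm of order $q$.

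Since the signs are integers, $\sin\zeta$ is unchanged if we subtract $2\pi$ from some filter coefficients. We do this at order $q$ lags taken from a difference set. This cancels the peak at frequency zero and lowers the $H_\infty$ norm to about $\sqrt q$.

The three constants are now of order $\sqrt q$, $q$ and $q^3$, while the gap is still $q/\sqrt N$. The identity $q=(\sqrt q)^{4/5}(q^3)^{1/5}$ explains the exponent $1/5$. The choice $q^2\approx N$ explains the rate $N^{-1/4}$.

The two theorems decide which bounds of power type are true.

**Corollary 3.3 (Admissible exponents).** Let $p_1,p_2,p_3\ge0$ and consider finite $G,T$. The conclusion of Theorem 3.1 for Lipschitz losses holds with

$$B(x)=L_\ell\,\sigma H\,(G/H)^{p_1}(T/H)^{p_2}\,x^{1/2-p_3}$$

and some constant $C$ if and only if

$$p_1+5p_2+4p_3\ge1 .$$

The condition remains necessary for scalar outputs and centered binary noise.

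*Proof.* Write $r=r(x)\ge1$. Sufficiency follows from $G/H\ge r$, $T/H\ge r^5$ and $1/x\ge r^4$.

For necessity, fix $\delta\le\min\{\delta_0,1/8\}$ and let $N\to\infty$. Take $H=8$, $G=Hx^{-1/4}$ and $T=Hx^{-5/4}$, so that these three inequalities are equalities. Let the prior and the posterior be the point mass at $\theta=1$. Parts (A) and (D) of Theorem 3.2 force $r/\sqrt{\ln(er)}=O(r^{p_1+5p_2+4p_3})$ as $r\to\infty$. ∎

The other two cases of Theorem 3.1 also have the optimal rate.

**Proposition 3.4 (Absolute and quadratic loss).** Let $H,\delta,x$ be as in Theorem 3.2, and let $\ell$ be $|y-\hat y|$ or $|y-\hat y|^2$. There exist a generator with $n_y=n_u=1$, a predictor with $H_e\le H$ and $S=1$, and two symmetric noise laws with $\sigma=1$, such that the following holds. Every estimator of the true error errs, with probability greater than $\delta$ under one of the two laws, by at least

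- $cH\sqrt{x\ln(e+1/x)}$ for the absolute loss;
- $cH^2\sqrt x$ for the quadratic loss.

## 4 Discussion on the bounds and conclusions

In this paper we determined the optimal generalization bound for Lipschitz losses in terms of $H$, $G$ and $T$. The logarithmic factors of [1] can be removed, and so can its exponential dependence on the gains. Either one of $G$ and $T$ can be dropped without losing the rate $N^{-1/2}$, but not both.

Table 1 shows what remains when both are dropped. The order of difficulty suggested by the bounds of [1] is reversed: the quadratic loss is now the easiest case, and boundedness of the noise does not help for general Lipschitz losses.

*Table 1: Rates at fixed confidence and fixed KL divergence.*

| Scenario | Bound of [1], using $G$ and $T$ | Optimal rate for $G=T=\infty$ |
|---|---|---|
| Quadratic loss | $(\ln N)^{3/2}/\sqrt N$ | $N^{-1/2}$ |
| Convex Lipschitz loss | $\ln N/\sqrt N$ | $\sqrt{\ln N/N}$ |
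| Lipschitz loss | $\ln N/\sqrt N$ | $N^{-1/4}$ |
| Lipschitz loss, bounded noise | $1/\sqrt N$ | $N^{-1/4}$ |

The rates in the last column are uniform over systems. Each fixed system eventually has the rate $N^{-1/2}$. Our generator has order comparable to $r(x)^4$, so it does not depend on $N$ in the first two regimes of $\Phi$. In the third regime its order is comparable to $N/\ln(1/\delta)$.

The loss in the scalar example is periodic, but the slow rate does not require this. Adding $2|y-\hat y|$ to it gives a loss which lies between $2|y-\hat y|$ and $3|y-\hat y|$ and increases as the error moves away from zero. By the convex case of Theorem 3.1, the added term changes the gap by at most $CH\sqrt{x\ln(e+1/x)}$, outside an event of probability $\delta/2$. This is negligible when $G=T=\infty$ and $x$ is small.

The example also shows that one constant in [1] needs a correction. In the bounded case of [1, Theorem 3.1], the constant $\mathcal C_{m,b,2}$ contains $G_e+2G_{e,1}$ to the first power. For $G=T=H$ our example has bounded dimensions, and that statement would give a gap of order $\sqrt{Hx}$. This contradicts (A) for large $H$. The concentration inequality quoted in the proof in [1] gives the square of $G_e+2G_{e,1}$, and this correction does not affect the rates in $N$.

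Our results have several limitations. We have not optimized the universal constants, and $\delta_0$ is very small. Parts (B) and (C) use slightly biased signs, unlike part (A). Optimality of Theorem 3.1 refers to bounds in which $\mathrm{KL}$ and $\ln(1/\delta)$ enter through their sum, as they do in the Lipschitz case of [1]. We do not claim optimality in $\mathrm{KL}$ at fixed $\delta$. Finally, we do not know whether the logarithm in (D) can be removed.

## A Proof of Theorem 3.1

We use the standard equivalence between $\psi_2$ bounds, tail bounds and moment generating function bounds, and the inequality $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$ [15, Chapter 2]. We also use two other known results.

- **Donsker–Varadhan inequality.** $E_QF\le \mathrm{KL}(Q\|P)+\ln E_Pe^F$.
- **Talagrand's inequality** (a consequence of the convex distance inequality [16]). Let $g$ be a convex Euclidean $1$-Lipschitz function of independent random vectors, each of norm at most $R$. Then $\mathbf P(|g-\mathbf Eg|>CR\sqrt s)\le4e^{-s}$ for $s\ge1$.

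We state two lemmas, deduce the theorem, and then prove the lemmas.

**Lemma A.1.** Let $\xi_1,\dots,\xi_K$ be independent with $\|\xi_j\|_{\psi_2}\le1$. Let $A=[A_1\ \cdots\ A_K]$ satisfy $\|A\|\le1$, and put

$$Z=\sum_jA_j(\xi_j-\mathbf E\xi_j),\qquad W_j=\mathbf E\big[\|A_j\xi_j\|^2e^{\|\xi_j\|^2/2}\big].$$

Let $W\ge\sum_jW_j$ be positive, let $s\ge1$, and put $\Gamma=\sqrt{Ws}+s$. Then $\mathbf E\|Z\|^2\le W$. For every $1$-Lipschitz $g$, each of the inequalities

$$|g(Z)-\mathbf Eg(Z)|\le C\sqrt \Gamma,\qquad \big|\|Z\|^2-\mathbf E\|Z\|^2\big|\le C\Gamma$$

holds with probability at least $1-2e^{-s}$.

**Lemma A.2 (Linear processes).** Let $\xi$ be i.i.d. with $\|\xi(t)\|_{\psi_2}\le1$. Let $a$ be absolutely summable with $\|a\|_{H_\infty}\le H$, and put $\mathbf z=a\star\xi$. Then $\|\mathbf z(t)\|_{\psi_2}\le CH$. Moreover, let $s\ge1$, $x=s/N$ and

$$\Delta_f=\Big|\frac1N\sum_{t=0}^{N-1}f(\mathbf z(t))-\mathbf Ef(\mathbf z(0))\Big| .$$

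Each of the following inequalities holds with probability at least $1-6e^{-s}$.

- **(a)** For $1$-Lipschitz $f$: $\Delta_f\le CH(x^{1/4}+\sqrt x)$.
- **(b)** For $1$-Lipschitz $f$ and a fixed integer $m\ge1$: $\Delta_f\le C\big(m^{1/4}H+\sum_{k>m}\|a(k)\|\big)\sqrt x$.
- **(c)** For convex $1$-Lipschitz $f$: $\Delta_f\le CH\sqrt{x\ln(e+1/x)}$.
- **(d)** For $f=\|\cdot\|^2$: $\Delta_f\le CH^2(\sqrt x+x)$.

### A.1 Deduction of the theorem

Fix $\theta$. Following [1], introduce

$$V_N=\frac1N\sum_{t=0}^{N-1}\ell(\mathbf y(t),\hat{\mathbf y}_\theta(t)),$$

whose mean is $\mathcal L(\theta)$.

**Stationary part.** We have $(\mathbf y,\hat{\mathbf y}_\theta)=a\star\mathbf e_g$ for a sequence $a$ with

$$\|a\|_{H_\infty}\le H,\qquad\|a\|_{\ell_1}\le G,\qquad\theta_\infty(a)\le T.$$

Indeed, both norms are submultiplicative under convolution, and

$$\theta_\infty(\alpha\star\alpha')\le\theta_\infty(\alpha)\|\alpha'\|_{\ell_1}+\|\alpha\|_{\ell_1}\theta_\infty(\alpha').$$

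The same three bounds hold for the filter producing $\mathbf y-\hat{\mathbf y}_\theta$.

An $L_\ell$-Lipschitz loss is $\sqrt2L_\ell$-Lipschitz in the Euclidean norm of $(y,\hat y)$. Hence, after scaling, Lemma A.2 bounds $|V_N-\mathcal L(\theta)|$ in all three cases.

In part (b) of that lemma, the choice $m=1$ gives $CG\sqrt x$. If $T<\infty$, the choice $m=\lceil(T/H)^{4/5}\rceil$ gives $CH^{4/5}T^{1/5}\sqrt x$, because $\sum_{k>m}\|a(k)\|\le T/m$. For each $s$ we use the best of these two bounds and (a).

**Transient part.** Let

$$\mathbf d(t)=\hat{\mathbf y}_\theta(t)-\hat{\mathbf y}_\theta(t\mid0)=\sum_{k>t}\alpha_\theta(k)\mathbf w(t-k).$$

Lemma A.2 gives $\|\mathbf w(t)\|_{\psi_2}\le C\sigma H$, so $\sum_{t\ge0}\|\mathbf d(t)\|_{\psi_2}\le C\sigma HS$. For a Lipschitz loss, since $S\le\sqrt N$,

$$\|V_N-\hat{\mathcal L}_N(\theta)\|_{\psi_2}\le CL_\ell\sigma H/\sqrt N .$$

For the quadratic loss, the summands at time $t$ differ by at most $2\|\mathbf y(t)-\hat{\mathbf y}_\theta(t)\|\,\|\mathbf d(t)\|+\|\mathbf d(t)\|^2$. Therefore

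$$\|V_N-\hat{\mathcal L}_N(\theta)\|_{\psi_1}\le C\sigma^2H^2(S+S^2)/N .$$

Put $X_\theta=|\mathcal L(\theta)-\hat{\mathcal L}_N(\theta)|$. Combining the two parts yields

$$\mathbf P\big(X_\theta>\beta(s/N)\big)\le8e^{-s}\qquad(s\ge1),\tag{1}$$

where in the three cases $\beta(x)$ is $C$ times

$$L_\ell\sigma(\Phi(x)+H\sqrt x),\qquad L_\ell\sigma H\sqrt{x\ln(e+1/x)},\qquad \sigma^2H^2\big(\sqrt x+(1+S^2)x\big).$$

Each $\beta$ is positive, concave, increasing and unbounded on $(0,\infty)$. For the second, note that $x\ln(e+1/x)$ is the perspective of the concave function $\ln(e+\cdot)$. Also $\beta\le CB$ on $(0,1]$.

**Change of measure.** Let $U_\theta=\min\{s\ge1:X_\theta\le\beta(s/N)\}$. By (1),

$$\mathbf Ee^{U_\theta/2}\le e^{1/2}+8e^{-1/2}\le7.$$

By Fubini's theorem and Markov's inequality, $E_{\theta\sim\pi}e^{U_\theta/2}\le7/\delta$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan inequality gives, for all $\rho$,

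$$E_{\theta\sim\rho}U_\theta\le2\big(\mathrm{KL}(\rho\|\pi)+\ln(7/\delta)\big)\le8Nx_\rho .$$

Jensen's inequality and concavity now give $E_{\theta\sim\rho}X_\theta\le\beta(8x_\rho)\le8\beta(x_\rho)$. ∎

### A.2 Proof of Lemma A.1

Independence gives $\mathbf E\|Z\|^2\le\sum_j\mathbf E\|A_j\xi_j\|^2\le W$.

Let $P=\bigotimes_jP_j$ be the law of $(\xi_j)$. Let $Q$ be $P$ conditioned on an event of probability at least $e^{-s}$, so that $\mathrm{KL}(Q\|P)\le s$. It suffices to show that

$$|E_Qg(Z)-E_Pg(Z)|\le C\sqrt \Gamma,\qquad \big|E_Q\|Z\|^2-E_P\|Z\|^2\big|\le C\Gamma.\tag{2}$$

Indeed, if a one-sided deviation beyond these levels had probability at least $e^{-s}$, conditioning on it would contradict (2).

**One coordinate.** Let $Q_j$ be the conditional law under $Q$ of coordinate $j$ given the earlier coordinates. Put

$$k_j=\mathrm{KL}(Q_j\|P_j),\qquad b_j=\int y\,d(Q_j-P_j),\qquad \gamma_j=\int\|A_jy\|^2\,d|Q_j-P_j| .$$

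These are functions of the earlier coordinates, and their expectations below are taken under $Q$. The chain rule gives $\sum_j\mathbf Ek_j\le s$.

For a unit vector $v$, the Donsker–Varadhan inequality gives $\lambda\langle v,b_j\rangle\le k_j+C\lambda^2$ for all $\lambda$. Hence $\|b_j\|^2\le Ck_j$, and $b=(b_j)_j$ satisfies

$$\mathbf E\|Ab\|^2\le\mathbf E\|b\|^2\le Cs.\tag{3}$$

For $p\ge0$ and real $t$, Young's inequality reads $t(p-1)\le(p\ln p-p+1)+(e^t-1-t)$. Applying it with both signs of $t$ gives

$$t|p-1|\le(p\ln p-p+1)+t^2e^t/2\qquad(t\ge0).$$

Take $p=(dQ_j/dP_j)(y)$ and $t=\lambda\|A_jy\|^2$ with $0<\lambda\le1/4$. Since $\|A_jy\|\le\|y\|$ and $\|y\|^2\le2e^{\|y\|^2/4}$, integration against $P_j$ gives $\gamma_j\le k_j/\lambda+\lambda W_j$. With $\lambda=\min\{1/4,\sqrt{s/W}\}$ we obtain

$$\sum_j\mathbf E\gamma_j\le4\Gamma.\tag{4}$$

**First inequality in (2).** Construct $(X_j,Y_j)$ successively so that, given the past, it is a maximal coupling of $P_j$ and $Q_j(\cdot\mid Y_1,\dots,Y_{j-1})$. Then $X\sim P$ and $Y\sim Q$.

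Restricted to $\{X_j\ne Y_j\}$, the two conditional laws are the positive and negative parts of $P_j-Q_j$. Thus the conditional mean of $\|A_j(Y_j-X_j)\|^2$ is at most $2\gamma_j$. The vectors $A_j(Y_j-X_j-b_j)$ are martingale differences, so by (4),

$$\mathbf E\|A(Y-X-b)\|^2\le2\sum_j\mathbf E\gamma_j\le8\Gamma.$$

Together with (3), this gives $\mathbf E\|A(Y-X)\|^2\le C\Gamma$, which proves the first inequality.

**Second inequality in (2).** Let $\nu_j=\mathbf E\xi_j$ and $d_j=Y_j-\nu_j-b_j$. Under $Q$, the vector $Z$ has the law of $Ad+Ab$, and the $d_j$ are martingale differences. The conditional mean of $\|A_jd_j\|^2$ is

$$\int\|A_jy\|^2dQ_j-\|A_j(\nu_j+b_j)\|^2.$$

It differs from $\mathbf E\|A_j(\xi_j-\nu_j)\|^2$ by at most $\gamma_j+2\|A_j\nu_j\|\|b_j\|+\|b_j\|^2$. We have $\sum_j\|A_j\nu_j\|^2\le W$. Summing over $j$ and using (3), (4) and the Cauchy–Schwarz inequality gives

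$$\big|\mathbf E\|Ad\|^2-E_P\|Z\|^2\big|\le C\Gamma.$$

In particular $\mathbf E\|Ad\|^2\le C(W+s)$. Using (3) again,

$$\big|\mathbf E\|Ad+Ab\|^2-\mathbf E\|Ad\|^2\big|\le C\sqrt{(W+s)s}+Cs\le C\Gamma.$$

The last two displays prove the second inequality. ∎

### A.3 Proof of Lemma A.2

By scaling, assume $H=1$. We may replace $\xi(j)$ by its mean for $j<-K$ and prove bounds uniform in $K$. Indeed, as $K\to\infty$ the resulting vectors converge to $\mathbf z(t)$ in mean square, so the tail bounds pass to the limit.

Let $A$ be the matrix mapping the remaining noise variables to $(\mathbf z(0),\dots,\mathbf z(N-1))$. It is a submatrix of the convolution operator, so $\|A\|\le1$. By Parseval's identity, for every vector $y$,

$$\sum_j\|A_jy\|^2\le N\sum_k\|a(k)y\|^2\le N\|y\|^2.\tag{5}$$

Since $te^{t/2}\le e^t$ for $t\ge0$, Lemma A.1 applies with $W=2N$. The stacked output is $Z+\nu$, where $\nu$ is its mean. We have $\|\nu\|\le\sqrt N$, because $\|\sum_ka(k)\|\le1$ and $\|\mathbf E\xi(0)\|\le1$.

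Put $F=\sum_{t=0}^{N-1}f(\mathbf z(t))$.

**(a)** The sum $F$ is a $\sqrt N$-Lipschitz function of $Z$. By Lemma A.1,

$$|F-\mathbf EF|\le C(N^{3/4}s^{1/4}+\sqrt{Ns})$$

with probability at least $1-2e^{-s}$. This proves (a). It also shows that $\|F-\mathbf EF\|_{\psi_2}\le CN^{3/4}$.

**(b)** We use the following martingale bound, as in [7]. Suppose that $F'$ is a function of independent variables, and let $\mathbf E_i$ integrate out the $i$-th variable. If $\|F'-\mathbf E_iF'\|_{\psi_2}^2\le\omega_i$ for all fixed values of the other variables, then

$$\|F'-\mathbf EF'\|_{\psi_2}^2\le C\sum_i\omega_i.\tag{6}$$

To see this, note that the $i$-th Doob martingale difference is the average of $F'-\mathbf E_iF'$ over the later variables. By Jensen's inequality, its conditional moment generating function is at most $e^{C\lambda^2\omega_i}$. Multiplying these bounds gives (6).

Divide $\mathbb Z$ into blocks $B_i=\{im,\dots,(i+1)m-1\}$. Fix $i$ and all noise variables outside $B_i$. The summands of $F$ with $t<im$ are then constant. We split the others into two groups.

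*Summands with $t\in B_i\cup B_{i+1}$.* Let $n_i\le2m$ be their number. Their sum is a $\sqrt{n_i}$-Lipschitz function of the image of the block under a submatrix of $A$. As in (5), we can take $W=2n_i$ for this submatrix. As in (a), the centered sum has squared $\psi_2$ norm at most $Cn_i^{3/2}$.

*Summands with $t\ge(i+2)m$.* For $j\in B_i$, their sum is Lipschitz in $\xi(j)$ with constant at most

$$c_j=\sum_{0\le t<N,\ t-j>m}\|a(t-j)\|.$$

A $c_j$-Lipschitz function of $\xi(j)$ has centered $\psi_2$ norm at most $Cc_j$. By (6), the centered sum has squared $\psi_2$ norm at most $C\sum_{j\in B_i}c_j^2$.

Let $\tau=\sum_{k>m}\|a(k)\|$. Then $c_j\le\tau$, $\sum_jc_j\le N\tau$ and $\sum_in_i=2N$. Applying (6) to $F$, with the blocks as variables, gives

$$\|F-\mathbf EF\|_{\psi_2}^2\le C\sum_in_i^{3/2}+C\sum_jc_j^2\le CN(\sqrt m+\tau^2).$$

This proves (b).

**(c)** Let $R^2=4\ln(e+N/s)$. Write $Z=Z'+Z''$, where $Z'$ is built from the variables $\xi(j)1_{\{\|\xi(j)\|\le R\}}$ and $Z''$ from $\xi(j)1_{\{\|\xi(j)\|>R\}}$, both centered. By (5), the sum of the $W_j$ for $Z''$ is at most

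$$N\,\mathbf E\big[\|\xi\|^2e^{\|\xi\|^2/2}1_{\{\|\xi\|>R\}}\big]\le2Ne^{-R^2/4}\,\mathbf Ee^{\|\xi\|^2}\le4s .$$

Lemma A.1 gives $\mathbf E\|Z''\|\le2\sqrt s$, and $\|Z''\|\le C\sqrt s$ with probability at least $1-2e^{-s}$.

Write $F=\sqrt N g(Z)$, with $g$ convex and $1$-Lipschitz. Talagrand's inequality applies to $g(Z')$, and $|g(Z)-g(Z')|\le\|Z''\|$. Hence $|F-\mathbf EF|\le CR\sqrt{Ns}$ with probability at least $1-6e^{-s}$.

**(d)** Here $F=\|Z\|^2+2\langle Z,\nu\rangle+\|\nu\|^2$. Lemma A.1 controls the first term. The second is a sum of independent centered variables, and its $\psi_2$ norm is at most $C\|A^T\nu\|\le C\sqrt N$. This proves (d).

Finally, take $N=1$. Then $\mathbf E\|\mathbf z(0)\|^2\le3$, and (d) gives $\|\mathbf z(0)\|_{\psi_2}\le C$. ∎

## B Proof of Theorem 3.2

In this appendix $\pi$ denotes the number, as no prior occurs. Let $q\ge2$ be a power of two, and put

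$$M=q^2+q+1,\qquad m=2M-1\le4q^2.$$

For $1\le k\le m$, define

$$h(k)=1-\frac{|k-M|}{M},\qquad v(k)=\frac{q+1}{M}h(k).$$

The moving average to be hidden is

$$\zeta(t)=\sum_{k=1}^mv(k)\xi(t-k).$$

Since $\sum_kh(k)=M$, we have

$$0\le v(k)\le\frac12,\qquad\sum_kv(k)=q+1,\qquad\sum_kv(k)^2\le\frac{(q+1)^2}{M}\le\frac97.\tag{7}$$

**Lemma B.1 (Hidden moving average).** There exist $d\ge1$, vectors $a(1),\dots,a(m)\in\mathbb R^d$ and a $1$-Lipschitz function $\phi:\mathbb R^d\to[0,1]$ with $\phi(0)=0$, such that

$$\phi\Big(\sum_ka(k)\varepsilon_k+z\,e_1\Big)=\Big(\sin\Big(\sum_kv(k)\varepsilon_k+z\Big)\Big)_+\tag{8}$$

for all $\varepsilon\in\{-1,1\}^m$ and $z\in\mathbb R$, where $e_1$ is the first basis vector. Moreover,

$$\|a\|_{H_\infty}\le C\Lambda\sqrt q,\qquad\|a\|_{\ell_1}\le Cq,\qquad\theta_\infty(a)\le Cq^3.$$

One can take $\Lambda=1$ with $d\le2q+3$, or $\Lambda=\sqrt{\ln(eq)}$ with $d=1$.

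**Lemma B.2 (Effect of a bias).** If $0\le\mu\le1/(2q)$, then

$$\mathbf E_\mu\sin\zeta(0)\ge\frac{q\mu}{16},\qquad\Big|\mathbf E_\mu|\sin\zeta(0)|-\mathbf E_0|\sin\zeta(0)|\Big|\le m\mu^2 .$$

We also use the two-point bound [17, Theorem 2.2]: every test between two laws $P$ and $Q$ errs with probability at least $\frac14e^{-\mathrm{KL}(P\|Q)}$ under one of them. For $\delta\le1/8$ we have $\frac14\delta^{1/4}>\delta$. Thus

$$\mathrm{KL}(P\|Q)\le\tfrac14\ln(1/\delta)\ \Longrightarrow\ \text{every test errs with probability}>\delta\text{ under }P\text{ or }Q.\tag{9}$$

### B.1 Deduction of the theorem

**The system.** Let $r=r(x)\ge1$, and let $q$ be the power of two with $r^2<q\le2r^2$. Take $a$, $\phi$ and $\Lambda$ from Lemma B.1. For a small universal constant $c_1$, put

$$\kappa=\frac{c_1H}{\Lambda\sqrt q},\qquad\mu=\frac{\sqrt x}{256}.$$

Define the data by

$$\mathbf y(t)=\kappa\sum_{k=1}^ma(k)\xi(t-k),\qquad \mathbf u_1(t)=\xi(t),\qquad \mathbf u_2(t)=\kappa\,\xi(t-1).$$

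To realize this as in Assumption 2.2, take $\mathbf e_g(t)=(0,\xi(t),0)$ and $\mathbf x(t)=(\xi(t-1),\dots,\xi(t-m))$. The matrix $A_g$ is the nilpotent shift, and $K_g$ copies the $\mathbf u_1$-coordinate of the noise into the first state. The $\mathbf u_1$-row of $C_g$ is zero. Hence $K_gC_g=0$, and both Schur conditions hold.

The predictors and the loss are

$$\hat{\mathbf y}_\theta(t)=\theta\pi\,\mathbf u_2(t)\,e_1\quad(\theta=1,2),\qquad\ell(y,\hat y)=\kappa\,\phi\big((y-\hat y)/\kappa\big).$$

The loss is $1$-Lipschitz and satisfies Assumption 2.3.

**The gains.** Since $1+2\pi<7.5$, Lemma B.1 gives

$$H_e(\theta)\le7.5+C\kappa\Lambda\sqrt q,\qquad G_e(\theta)\le7.5+C\kappa q,\qquad G_{e,1}(\theta)\le C\kappa q^3 .$$

By the choice of $\kappa$ and $q$,

$$\kappa\Lambda\sqrt q=c_1H,\qquad\kappa q\le2c_1Hr\le2c_1G,\qquad\kappa q^3\le6c_1Hr^5\le6c_1T.$$

As $G\ge H\ge8$, Assumption 2.4 holds with $S=0$ once $c_1$ is small enough.

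Since $r\le x^{-1/4}$ and $Nx\ge1$, we also have

$$q\mu\le\frac1{128},\qquad m\le16N,\qquad\kappa q\mu\ge\frac{c_1}{256}\cdot\frac{\Phi(x)}{\Lambda}.\tag{10}$$

It therefore suffices to prove (A)–(C) with the threshold $\kappa q\mu/128$. The choice $\Lambda=1$ then gives the stated results. The choice $d=1$ gives (D), because $\ln(eq)\le2\ln(er)$.

**The errors.** By (8) and $\xi(t-1)=\pm1$,

$$\ell(\mathbf y(t),\hat{\mathbf y}_\theta(t))=\kappa\big((-1)^\theta\sin\zeta(t)\big)_+=\frac\kappa2\big(|\sin\zeta(t)|+(-1)^\theta\sin\zeta(t)\big).\tag{11}$$

**Proof of (B) and (C).** Let $\Delta=\kappa\,\mathbf E_\mu\sin\zeta(0)$. By Lemma B.2, $\Delta\ge\kappa q\mu/16$. Changing all signs exchanges $\mathbf P_\mu$ and $\mathbf P_{-\mu}$ and changes the sign of $\zeta$. So (11) gives

$$\mathcal L_{-\mu}(1)-\mathcal L_\mu(1)=\mathcal L_\mu(2)-\mathcal L_\mu(1)=\mathcal L_{-\mu}(1)-\mathcal L_{-\mu}(2)=\Delta .$$

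An estimate of $\mathcal L_\nu(1)$ with error below $\Delta/2$ thus identifies $\nu\in\{-\mu,\mu\}$. So does a predictor with excess error below $\Delta$.

The data are a function of $N+m\le17N$ signs. Bounding KL by the $\chi^2$ divergence for each sign, the KL divergence between the two laws of the data is at most

$$17N\cdot\frac{4\mu^2}{1-\mu^2}\le\frac{Nx}{4}=\frac14\ln(1/\delta).$$

Now (9) proves (B) and (C).

**Proof of (A).** By (10), $m\mu^2\le4(q\mu)^2\le q\mu/32$. Hence (11) and Lemma B.2 give

$$\mathcal L_0(1)-\mathcal L_\mu(1)\ge\frac\kappa2\Big(\frac{q\mu}{16}-m\mu^2\Big)\ge\frac{\kappa q\mu}{64}.$$

Let $\mathcal E$ be the event $\{\mathcal L_0(1)-\hat{\mathcal L}_N(1)\ge\kappa q\mu/128\}$. We first show that it is likely under $\mathbf P_\mu$.

Under $\mathbf P_\mu$, the empirical error has mean $\mathcal L_\mu(1)$. Its summands lie in $[0,\kappa]$, and two summands at least $m$ steps apart are independent. Its variance is therefore at most $m\kappa^2/(2N)\le2q^2\kappa^2/N$. By Chebyshev's inequality,

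$$\mathbf P_\mu(\mathcal E^c)\le\frac{2\cdot128^2}{N\mu^2}=\frac{C}{\ln(1/\delta)}\le\frac12,$$

provided $\delta_0$ is small enough.

The KL divergence of the law of the data under $\mathbf P_\mu$ from that under $\mathbf P_0$ is at most $17N\mu^2\le\frac14\ln(1/\delta)$. The data processing inequality, applied to the indicator of $\mathcal E$, gives

$$\frac12\ln\frac1{\mathbf P_0(\mathcal E)}-\ln2\le\frac14\ln\frac1\delta .$$

Thus $\mathbf P_0(\mathcal E)\ge\sqrt\delta/4$, which exceeds $\delta$ when $\delta<1/16$. ∎

### B.2 Proof of Lemma B.1

By Singer's theorem [13], there is a set $D\subset\mathbb Z/M\mathbb Z$ of size $q+1$ such that every nonzero residue is a difference of two elements of $D$ in exactly one way. Put $\hat D(l)=\sum_{j\in D}e^{-2\pi ilj/M}$. For $1\le l<M$,

$$|\hat D(l)|^2=(q+1)+\sum_{j=1}^{M-1}e^{-2\pi ilj/M}=q .$$

Let $J=\{k\in\{1,\dots,m\}:k\bmod M\in D\}$, so that $1\le|J|\le2(q+1)$. Put $b(k)=h(k)1_J(k)$. Fourier inversion gives

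$$v(k)-b(k)=-\frac{h(k)}M\sum_{l=1}^{M-1}\hat D(l)e^{2\pi ilk/M}.$$

The modulus of $\sum_kh(k)e^{-ik\omega}$ is the Fejér kernel

$$F_M(\omega)=\sum_{|j|<M}(1-|j|/M)e^{-ij\omega}\ge0.$$

Orthogonality gives $\sum_{l=0}^{M-1}F_M(\omega-2\pi l/M)=M$ for every $\omega$. Consequently,

$$\|v-b\|_{H_\infty}\le\frac{\sqrt q}{M}\sup_\omega\sum_{l=1}^{M-1}F_M(\omega-2\pi l/M)\le\sqrt q.\tag{12}$$

It remains to let the loss undo the subtraction of $b$. In both constructions below, the bound on $\theta_\infty(a)$ follows from $\theta_\infty(a)\le m\|a\|_{\ell_1}$.

**Vector output.** Define

$$a(k)=\big(v(k)-b(k),\ (1_{\{k=j\}})_{j\in J}\big)\in\mathbb R\times\mathbb R^J .$$

By (12) and (7), $\|a\|_{H_\infty}^2\le q+|J|$ and $\|a\|_{\ell_1}\le q+1+2|J|$.

Put $\phi(0)=0$, and on $\mathbb R\times\{-1,1\}^J$ put

$$\phi(z,\eta)=\Big(\sin\Big(z+\sum_{j\in J}b(j)\eta_j\Big)\Big)_+ .$$

Then (8) holds. This function takes values in $[0,1]$, and it is $1$-Lipschitz on each line $\mathbb R\times\{\eta\}$. These lines are at distance at least $1$ from each other and from the origin. So $\phi$ is $1$-Lipschitz on its domain. The formula

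$$y\mapsto\min\Big\{1,\ \inf_{y'}\big(\phi(y')+\|y-y'\|\big)\Big\},$$

with $y'$ ranging over that domain, gives the required extension to $\mathbb R^d$.

**Scalar output.** We round $b$ at random, as in the Salem–Zygmund argument. For $k\in J$, let $b'(k)\in\{0,2\pi\}$ be independent with mean $b(k)$. Put $b'(k)=0$ outside $J$, and let

$$p(\omega)=\sum_{k\in J}(b'(k)-b(k))e^{-ik\omega}.$$

At each $\omega$, this is a sum of at most $3q$ independent centered terms bounded by $2\pi$. By Hoeffding's inequality and a union bound, some realization satisfies $|p|\le C\sqrt{q\ln(eq)}$ at $q^3$ equally spaced points of the circle. Since $|p'|\le2\pi|J|m\le Cq^3$, the same bound holds at every $\omega$, with a larger $C$.

Fix this realization, and let $a=v-b'$ and $\phi(z)=(\sin z)_+$. Identity (8) holds because $\sum_kb'(k)\varepsilon_k\in2\pi\mathbb Z$. The $H_\infty$ bound follows from (12) and the bound on $p$. Finally, $\|a\|_{\ell_1}\le q+1+2\pi|J|$. ∎

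### B.3 Proof of Lemma B.2

By independence,

$$\mathbf E_\mu e^{i\zeta(0)}=\prod_k\big(\cos v(k)+i\mu\sin v(k)\big).$$

Since $\cos t\ge e^{-t^2}$ on $[0,1]$, (7) shows that the modulus of this product is at least $e^{-9/7}>1/4$.

The $k$-th factor has argument $\arctan(\mu\tan v(k))$, which lies in $[\mu v(k)/2,\ 2\mu v(k)]$. The total argument $\vartheta$ therefore satisfies

$$q\mu/2\le\vartheta\le2\mu(q+1)\le3/2.$$

Hence $\sin\vartheta\ge\vartheta/2\ge q\mu/4$, which proves the first claim.

The function $|\sin\zeta(0)|$ is even in the $m$ signs on which it depends. Its mean under $\mathbf P_\mu$ thus equals its mean under $\frac12(\mathbf P_\mu+\mathbf P_{-\mu})$. On these $m$ signs, the $\chi^2$ divergence of this mixture from $\mathbf P_0$ is

$$\tfrac12\big((1+\mu^2)^m+(1-\mu^2)^m\big)-1\le\cosh(m\mu^2)-1\le(m\mu^2)^2,$$

where we used $m\mu^2\le1$. The Cauchy–Schwarz inequality gives the second claim. ∎

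## C Proof of Proposition 3.4

If $m$ is a power of two, the Rudin–Shapiro construction [18] provides signs $\varepsilon_1,\dots,\varepsilon_m$ with

$$\sup_\omega\Big|\sum_k\varepsilon_ke^{-ik\omega}\Big|\le\sqrt{2m}.$$

Put $\kappa=H/(4\sqrt{2m})$ and

$$\mathbf u(t)=\xi(t),\qquad\mathbf y(t)=\xi(t-1)+\kappa\sum_{k=1}^m\varepsilon_k\xi(t-k),\qquad\hat{\mathbf y}(t)=\mathbf u(t-1).$$

The generator is realized by a shift, as in Appendix B.1. We have $S=1$ and $H_e\le2(2+H/4)\le H$.

Let $\xi(t)$ take each of the values $\pm R$ with probability $p/2$, and let it be zero otherwise. Write $\mathcal L(p)$ for the true error. For two values $p_0,p_1$, the KL divergence between the laws of the data is at most

$$(N+m)\frac{(p_1-p_0)^2}{p_0(1-p_0)}.\tag{13}$$

By (9), it suffices to make (13) at most $Nx/4$ and to bound $\mathcal L(p_1)-\mathcal L(p_0)$ from below.

**Absolute loss.** Choose the power of two $m$ with $1/x<m\le2/x$, so that $2\le m\le2N$. Put

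$$R=\sqrt{\ln m},\qquad p_0=\frac1{2m},\qquad p_1=\frac5{8m}.$$

For $p\le1/m$ we have $\mathbf Ee^{\xi(t)^2}=1+p(m-1)\le2$. The quantity (13) is at most $3N/(16m)\le Nx/4$.

Let $X_k=\sum_{j\ne k}\varepsilon_j\xi(-j)$. Differentiating the law of one coordinate at a time gives

$$\mathcal L'(p)=\kappa\sum_{k=1}^m\mathbf E\Big[\frac{|X_k+R|+|X_k-R|}2-|X_k|\Big].$$

Each integrand is nonnegative, and it equals $R$ when the other $m-1$ variables vanish. So for $p\le1/m$,

$$\mathcal L'(p)\ge\kappa mR(1-p)^{m-1}\ge\kappa mR/e.$$

Therefore

$$\mathcal L(p_1)-\mathcal L(p_0)\ge\frac{\kappa R}{8e}\ge cH\sqrt{\frac{\ln m}{m}}\ge cH\sqrt{x\ln(e+1/x)} .$$

**Quadratic loss.** Take $m=1$, $R=1$, $p_0=1/4$ and $p_1=1/4+\sqrt x/8$. Then $\mathbf Ee^{\xi(t)^2}\le2$ under both laws, and (13) equals $(N+1)x/12\le Nx/4$. Since $\mathcal L(p)=\kappa^2p$,

$$\mathcal L(p_1)-\mathcal L(p_0)=\kappa^2\sqrt x/8\ge cH^2\sqrt x.$$

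This completes the proof. ∎
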